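# Spectral Clustering, Mirror-symmetric Models, and Their Minimax Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest was proposed as a generative model whose most probable partition nearly coincides with that of normalized spectral clustering. We study how well this can be done by any *mirror-symmetric* model, one in which the likelihood of a partition is unchanged when a cluster is reflected in a fixed hyperplane. This class contains the forest model with all its hyper-priors, and mixture models with independent symmetric priors on their components. For Gaussian similarities and two clusters, we show that every such model disagrees with normalized spectral clustering on at least $\lfloor n/7\rfloor/2$ of the $n$ points of some data set in $\mathbb R^3$, however large an eigengap ratio is required. We then find the optimal rate for a fixed number $K$ of clusters. Suppose the $K$th Laplacian eigenvalue is at most $\epsilon$ times the next, and the degrees differ by a factor of at most $\rho$. The minimax fraction of disagreements has order $\min(1,\rho\epsilon)$, provided that $\rho$ and $n\min(1,\rho\epsilon)$ exceed a constant and the dimension is at least of order $\log^3(n\rho)$. One model, based on the algebraic connectivity of the clusters, attains this rate. It also follows unnormalized spectral clustering with error $O(\epsilon)$ whatever the degrees, which no mirror-symmetric model can do for normalization by a power $\alpha\in(0,1]$ of the degree. The bounds are worst-case over data sets, and concern the posterior mode and posterior draws.

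## 1 Introduction

Many clustering algorithms have a probabilistic counterpart. The best known example is K-means, which maximizes the likelihood of a model with spherical Gaussian clusters. Such a counterpart turns a point estimate into a posterior distribution, and lets the clustering become part of a larger model.

For spectral clustering (Shi and Malik, 2000; von Luxburg, 2007), a counterpart has been harder to find. One approach models the similarity matrix in place of the data (Rosales and Frey, 2003; Newman, 2013). Duan and Roy (2024) asked for more: a model that generates the observations cluster by cluster, and whose maximum likelihood partition or posterior mode almost equals the output of normalized spectral clustering. They proposed the Bayesian spanning forest, in which each cluster grows along a latent tree. They supported it by comparing the eigenvectors of its edge probability matrix with those of the normalized Laplacian. Zheng, Duan and Roy (2024) later proved that the forest posterior recovers asymptotically separated clusters under misspecification. For the same random partition on a graph with two dense communities, Avena et al. (2022) found that co-assignment probabilities separate the communities when the ratio of within- to between-community weights exceeds order $\sqrt n$.

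These results concern one likelihood. They leave open whether a different leaf density, graph family or prior could follow spectral clustering whenever the latter has a clear answer, in the sense of a large eigengap.

Existing impossibility results do not settle this. Following Kleinberg (2002), Ackerman, Ben-David and Loker (2010) showed that the normalized cut and the ratio cut both fail a locality axiom. That statement concerns exact minimizers, and allows neither a small error nor an eigengap condition. Bhaskara et al. (2024) separated normalized from unnormalized spectral bisection by their robustness in semirandom block models. Our question is closer in form to that of Conitzer and Sandholm (2005), who asked which voting rules are maximum likelihood estimators.

In this article, we answer the question for all models that are indifferent to reflecting a cluster in a fixed hyperplane. We first construct three-dimensional data on which every such model departs from normalized spectral clustering on a constant fraction of the points, at any eigengap ratio. We then identify the ratio of the largest to the smallest degree as the responsible quantity, and prove lower and upper bounds that match in polylogarithmic dimension. Lastly, we show that the obstruction is caused by normalization: unnormalized spectral clustering does have a counterpart in the class.

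The model that attains the upper bound favors partitions whose least connected cluster is well connected. Criteria of this kind go back to Kannan, Vempala and Vetta (2004) and Oveis Gharan and Trevisan (2014); see also Hofmann et al. (2026) on partitions that optimize eigenvalues of their parts. All proofs are in the Supplementary Materials at the end of the article.

## 2 Method

### 2.1 Background on Spectral Clustering

Let $y_1,\ldots,y_n\in\mathbb R^p$ be distinct, and let $2\le K<n$. For a given $\sigma>0$, put
$$A_{i,j}=\exp\{-\|y_i-y_j\|^2/(2\sigma)\}\quad(i\ne j),\qquad A_{i,i}=0 .$$
Let $D$ be the diagonal matrix of the degrees $D_i=\sum_jA_{i,j}$, and let $L=D-A$. We write $\lambda_{(h)}(\cdot)$ for the $h$th smallest eigenvalue, taken to be $\infty$ when $h$ exceeds the order of the matrix.

For $\alpha\in[0,1]$, let $\nu_1\le\cdots\le\nu_n$ be the eigenvalues of $D^{-\alpha/2}LD^{-\alpha/2}$, and let $\hat Z$ hold $K$ orthonormal bottom eigenvectors. Denote the $i$th row of $D^{-\alpha/2}\hat Z$ by $\phi_i\in\mathbb R^K$, and put $w_i=D_i^\alpha$. The spectral estimate $\hat{\mathcal V}(y)$ is a partition $\mathcal V=(V_1,\ldots,V_K)$ into nonempty sets that minimizes
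$$\min_{\mu_1,\ldots,\mu_K}\ \sum_{k=1}^K\sum_{i\in V_k}w_i\|\phi_i-\mu_k\|^2 .\tag{1}$$
The choice $\alpha=1$ gives normalized spectral clustering, with the weighted K-means step of Bach and Jordan (2006). The choice $\alpha=0$ gives the unnormalized version. Our upper bound holds for every minimizer of (1), and the minimizer is unique in our examples.

The usual evidence for $K$ clear clusters is that $\nu_K$ is much smaller than $\nu_{K+1}$. For $0<\epsilon<1$ and $1\le\rho\le\infty$, we therefore consider
$$\mathcal Y(\rho,\epsilon)=\Big\{y:\ \nu_K\le\epsilon\,\nu_{K+1},\ \ \max_iD_i\le\rho\min_iD_i\Big\}.$$
We measure disagreement by $d(\mathcal V,\mathcal V')$, the smallest number of points whose removal makes the two partitions equal. This is the usual count of misclassified points under the best matching of labels.

### 2.2 Mirror-symmetric Models

A model assigns a weight $F(\mathcal V,y)\ge0$, the likelihood times the prior, to each partition into $K$ nonempty sets. We assume $0<\sum_{\mathcal V}F(\mathcal V,y)<\infty$ for distinct data points, and put $\Pi(\mathcal V\mid y)\propto F(\mathcal V,y)$. Maximum likelihood corresponds to the posterior mode under a uniform prior.

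Some restriction on $F$ is needed. Otherwise one could take any density for $y$ and multiply it by $1\{\mathcal V=\hat{\mathcal V}(y)\}$. We call a model **mirror-symmetric** if it satisfies the following condition.

- **(M)** For every $\mathcal V$ and every $k$, the value $F(\mathcal V,y)$ is unchanged when the last coordinate of $y_i$ is negated simultaneously for all $i\in V_k$.

Condition (M) holds whenever
$$F(\mathcal V,y)=\int\prod_{k=1}^K\mathcal L_k\{(y_i)_{i\in V_k};\mathcal V,\theta\}\ \Pi_0(\mathcal V,d\theta)\tag{2}$$
and each cluster density $\mathcal L_k$ is invariant under the reflection. The dependence within a cluster, the prior, and the dimension of the shared parameter $\theta$ are all unrestricted.

**Remark 1.** The forest model of Duan and Roy (2024) has the form (2), including its local scales and hyper-priors and either of its partition priors. Indeed, its leaf density depends on distances and its root density is centered at the origin. A Gaussian mixture whose component parameters are drawn independently from a reflection-invariant prior also has this form, once those parameters are integrated out. Generalized Bayes posteriors (Rigon, Herring and Dunson, 2023) satisfy (M) when the loss uses only within-cluster distances. Models with explicit between-cluster terms generally do not. Examples are repulsive mixtures (Petralia, Rao and Dunson, 2012) and block models for $A$.

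### 2.3 A Model Based on Algebraic Connectivity

Let $L_k$ be the unnormalized Laplacian of $(A_{i,j})_{i,j\in V_k}$, and put
$$\gamma(\mathcal V)=\min_k\lambda_{(2)}(L_k).$$
Since $n>K$ and $0<A_{i,j}\le1$ for $i\neq j$, we have $0<\gamma(\mathcal V)\le n$.

Fix a positive, reflection-invariant density $r$ on $\mathbb R^p$. Given $\mathcal V$ and a threshold $\theta\in(0,n)$, generate the clusters independently. Cluster $k$ is an iid sample from $r$, conditioned on $\lambda_{(2)}(L_k)>\theta$. Let $Z_{|V_k|}(\theta)$ be the probability of this event. Following the device of Duan and Roy (2024), we cancel the normalizing constants through the prior:
$$\Pi_0(\mathcal V,d\theta)\propto\theta^{n-1}\prod_{k=1}^KZ_{|V_k|}(\theta)\,d\theta .$$
This is a proper model of the form (2). The factor $\prod_ir(y_i)$ is common to all partitions, so integrating over $\theta$ gives
$$\Pi(\mathcal V\mid y)\propto\gamma(\mathcal V)^n .\tag{3}$$
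We call it the *connectivity model*. It does not depend on $\alpha$, $\rho$ or $\epsilon$.

**Remark 2.** With a common scale $\sigma$, equal root weights and $K$ given, the default forest posterior is proportional to the product of all nonzero eigenvalues of $L_1,\ldots,L_K$. The posterior (3) uses a power of the smallest of these eigenvalues in place of their product.

## 3 Theoretical Properties

Below, $c_K$ and $C_K$ denote positive constants that depend only on $K$. We say that a model *has disagreement at least $t$ on $\mathcal Y$* if both of the following hold:

- For some $y\in\mathcal Y$, the posterior expectation of $d\{\mathcal V,\hat{\mathcal V}(y)\}$ is at least $t$.
- For some $y\in\mathcal Y$, a posterior mode $\mathcal V$ has $d\{\mathcal V,\hat{\mathcal V}(y)\}\ge t$.

In the lower bounds, the model may be chosen with knowledge of $n,p,K,\sigma,\alpha,\rho$ and $\epsilon$.

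### 3.1 Disagreement at Every Eigengap

**Theorem 1.** *Let $\alpha=1$, $p\ge3$, $n\ge2K+3$ and $0<\epsilon<1$. Every mirror-symmetric model has disagreement at least $\frac12\lfloor n/(2K+3)\rfloor$ on $\mathcal Y(\infty,\epsilon)$.*

For two clusters this is about one point in fourteen. Each spectral cluster in the construction has at least $2\lfloor n/(2K+3)\rfloor$ points.

**Remark 3.** To explain the construction, take two dense parallel rows of points and place triples $(a,b,x)$ between them. Spectral clustering always assigns $a$ to the first row and $b$ to the second. The label of $x$ is decided by whether $a$ and $b$ lie on the same side of the mirror. A partition that separates $a$ from $b$ has a likelihood that is blind to a reflection of one of their clusters. A partition that joins them has already made an error. The points of the triples have small degrees, so the normalized eigengap ratio can be arbitrarily large even though these points form a constant fraction of the data.

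**Remark 4.** Theorem 1 is not an artifact of a null set. Its proof uses the $2^n$ data sets obtained by reflecting individual points of one configuration. The properties it needs, a strict eigengap and a unique minimizer of (1), persist under small perturbations of that configuration. Hence, for measurable $F$, the data sets that witness the bound have positive Lebesgue measure.

### 3.2 The Optimal Rate

The next two theorems quantify the role of the degrees.

**Theorem 2.** *There are $c_K,C_K$ such that the following holds. Let $0<\alpha\le1$, $0<\epsilon<1$, $C_K\le\rho^\alpha<\infty$ and $p\ge C_K\log^3(n\rho)$. Suppose that*
$$m=\lfloor c_K\,n\min(1,\rho^\alpha\epsilon)\rfloor\ge1 .$$
*Then every mirror-symmetric model has disagreement at least $m/2$ on $\mathcal Y(\rho,\epsilon)$.*

**Theorem 3.** *Let $0\le\alpha\le1$, $p\ge1$ and $n>K$. Under the connectivity model, every $y\in\mathcal Y(\rho,\epsilon)$ satisfies*
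$$\mathbb E\big[d\{\mathcal V,\hat{\mathcal V}(y)\}\mid y\big]\le C_K\,n\,\rho^\alpha\epsilon .$$
*Every posterior mode satisfies the same bound. For $\alpha=0$, no condition on the degrees is needed.*

Combining the two theorems gives the minimax rate.

**Corollary 1.** *Let $0<\alpha\le1$, $C_K\le\rho^\alpha<\infty$, $p\ge C_K\log^3(n\rho)$ and $n\min(1,\rho^\alpha\epsilon)\ge C_K$. Then, up to factors depending only on $K$,*
$$\inf_{F\text{ satisfying (M)}}\ \sup_{y\in\mathcal Y(\rho,\epsilon)}\ \frac1n\,\mathbb E\big[d\{\mathcal V,\hat{\mathcal V}(y)\}\mid y\big]\ \asymp\ \min(1,\rho^\alpha\epsilon).$$

Taking $\rho^\alpha\ge\max(C_K,1/\epsilon)$ in Theorem 2, and $\alpha=0$ in Theorem 3, gives a dichotomy.

**Corollary 2.** *Fix $K$ and $\alpha\in[0,1]$. There are mirror-symmetric models whose posterior expected fraction of disagreements tends to zero with $\nu_K/\nu_{K+1}$, uniformly in $n$, $p$ and $y$, if and only if $\alpha=0$.*

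### 3.3 Comparison with the Forest Model

The forest model with a fixed scale does not attain the bound of Theorem 3. We illustrate this for its mode, on the two-community graph studied by Avena et al. (2022).

**Proposition 1.** *Let $K=2$, let $n\ge28$ be even, and let $p\ge n$. Consider the forest model with common scale $\sigma$, a positive radial root density, and the default prior that gives equal weight to all rooted forests with two trees. There is a data set with equal degrees and $\nu_2/\nu_3\le16(\log n)/n$ on which every posterior mode has $d\{\mathcal V,\hat{\mathcal V}(y)\}>n/4$.*

On the same data, Theorem 3 bounds the disagreement of the connectivity model by $O(\log n)$ points.

## 4 Discussion

In this article, we have measured how far the correspondence between generative models and spectral clustering can be improved within a class that contains the forest model. A change of likelihood can give agreement at a constant eigengap ratio when the degrees are comparable. For the normalized algorithm, no change within the class removes the dependence on the degrees.

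Several questions remain. First, our bounds are worst-case and count all points equally. They do not exclude agreement under a particular sampling distribution, and the points responsible for Theorem 1 carry little of the total degree. Second, the lower bounds concern modes and draws. They do not cover estimators that post-process the whole posterior, such as the eigenvectors of the edge probability matrix in Duan and Roy (2024). Third, we do not give an efficient sampler for (3), and our constant in Theorem 3 is $\exp\{O(K^2)\}$. Lastly, we have not determined the rate in fixed dimension with bounded $\rho$, or whether (M) can be dropped when the clusters share no parameter.

## References

Ackerman, M., S. Ben-David, and D. Loker (2010). Towards property-based classification of clustering paradigms. *Advances in Neural Information Processing Systems 23*.

Avena, L., A. Gaudillière, P. Milanesi, and M. Quattropani (2022). Loop-erased partitioning of a graph: mean-field analysis. *Electronic Journal of Probability 27*. arXiv:1906.03858.

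Bach, F. R. and M. I. Jordan (2006). Learning spectral clustering, with application to speech separation. *Journal of Machine Learning Research 7*.

Bhaskara, A., A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska (2024). On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

Conitzer, V. and T. Sandholm (2005). Common voting rules as maximum likelihood estimators. *Uncertainty in Artificial Intelligence*.

Duan, L. L. and A. Roy (2024). Spectral clustering, Bayesian spanning forest, and forest process. *Journal of the American Statistical Association 119*. arXiv:2202.00493.

Hofmann, M., J. B. Kennedy, D. Mugnolo, and M. Plümer (2026). Spectral minimal partitions of combinatorial graphs. arXiv:2608.19962.

Johnson, W. B. and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics 26*.

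Kannan, R., S. Vempala, and A. Vetta (2004). On clusterings: good, bad and spectral. *Journal of the ACM 51*.

Kleinberg, J. (2002). An impossibility theorem for clustering. *Advances in Neural Information Processing Systems 15*.

Maz'ya, V. (2011). *Sobolev Spaces*, 2nd ed. Springer.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics 14*.

Newman, M. E. J. (2013). Spectral methods for community detection and graph partitioning. *Physical Review E 88*.

Oveis Gharan, S. and L. Trevisan (2014). Partitioning into expanders. *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1309.3223.

Peng, R., H. Sun, and L. Zanetti (2017). Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing 46*.

Petralia, F., V. Rao, and D. B. Dunson (2012). Repulsive mixtures. *Advances in Neural Information Processing Systems 25*.

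Rigon, T., A. H. Herring, and D. B. Dunson (2023). A generalized Bayes framework for probabilistic clustering. *Biometrika 110*.

Rosales, R. and B. J. Frey (2003). Learning generative models of similarity matrices. *Uncertainty in Artificial Intelligence*. arXiv:1212.2494.

Shi, J. and J. Malik (2000). Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence 22*.

von Luxburg, U. (2007). A tutorial on spectral clustering. *Statistics and Computing 17*.

Zheng, Y., L. L. Duan, and A. Roy (2024). Consistency of graphical model-based clustering: robust clustering using Bayesian spanning forest. arXiv:2409.19129.

# Supplementary Materials

## S1 Preliminary Lemmas

Put $P=D^{-1}A$ and $M=\max_i\|\phi_i\|$. The definition of the embedding gives
$$\sum_iw_i\phi_i\phi_i^{\rm T}=I_K,\qquad\sum_{i<j}A_{i,j}\|\phi_i-\phi_j\|^2\le K\nu_K,\tag{4}$$
$$\Big\|\phi_i-\sum_jP_{i,j}\phi_j\Big\|\le D_i^{\alpha-1}\nu_KM .\tag{5}$$
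Multiplying $A$ by a constant changes neither $\hat{\mathcal V}$ nor the ratios that define $\mathcal Y(\rho,\epsilon)$.

Let $\hat\mu_1,\ldots,\hat\mu_K$ be the optimal centers in (1). The partition $\hat{\mathcal V}$ assigns each point to a nearest center. Indeed, a singleton coincides with its center, and any other point could otherwise be moved at a gain.

The first lemma is a standard step in the analysis of spectral K-means; compare Peng, Sun and Zanetti (2017).

**Lemma 1.** *Suppose a partition $\mathcal V$ with centers $\mu_k$ has cost $\Delta\le1/400$ in (1), and put $v_k=\sum_{i\in V_k}w_i$. Then the matrix with rows $\sqrt{v_k}\,\mu_k^{\rm T}$ has all its singular values within $\sqrt\Delta$ of $1$. Moreover, the optimal centers can be numbered so that, for all $k\ne l$,*
$$\|\mu_k-\mu_l\|\ge0.95\,(v_k^{-1}+v_l^{-1})^{1/2},\qquad\|\hat\mu_k-\mu_k\|\le2\sqrt{\Delta/v_k}\le\|\mu_k-\mu_l\|/8 .$$

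**Proof.** The matrix with rows $\sqrt{w_i}\phi_i^{\rm T}$ has orthonormal columns. Replacing each $\phi_i$ by its center changes it by $\sqrt\Delta$ in Frobenius norm, and the new matrix has Gram matrix $\sum_kv_k\mu_k\mu_k^{\rm T}$. This proves the claim on singular values, and hence the first inequality.

The optimal cost is at most $\Delta$. By the triangle inequality, the weighted sum of squared distances between the two centers assigned to each point is at most $4\Delta$. So some optimal center lies within $2\sqrt{\Delta/v_k}\le0.1/\sqrt{v_k}$ of $\mu_k$. By the first inequality, this distance is at most $\|\mu_k-\mu_l\|/8$, and different $k$ receive different centers. $\square$

**Lemma 2.** *There is $\delta_K>0$ such that the following holds for $\delta\le\delta_K$. Let the points be divided into cores $Q_1,\ldots,Q_K$ and remaining "light" points. Suppose each core has at least a fraction $1/(4K)$ of $\sum_iw_i$, and the light points together have at most a fraction $\delta$. Suppose there are vectors $\mu_k$, and numbers $h_i\in[0,1]$ with $|h_i-1/2|\ge1/20$, such that*
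$$\|\phi_i-\mu_k\|\le\delta M\quad(i\in Q_k),\qquad\|\phi_i-h_i\mu_1-(1-h_i)\mu_2\|\le\delta M\quad(i\text{ light}).$$
*Then the unique minimizer of (1) is $(Q_1\cup\{i:h_i>1/2\},\ Q_2\cup\{i:h_i<1/2\},\ Q_3,\ldots,Q_K)$.*

**Proof.** Rescale $w$ and $\phi$ so that $\sum_iw_i=1$ and the first identity in (4) still holds. Its trace gives $\|\mu_k\|\le2K+\delta M$. Since $M\le\max_k\|\mu_k\|+\delta M$, we have $M\le4K$ for $\delta\le1/4$.

The stated partition, with centers $\mu_k$, therefore has cost $O_K(\delta)$, and $1/(4K)\le v_k\le1$. By Lemma 1,
$$\hat\mu_k=\mu_k+O_K(\sqrt\delta),\qquad\mu_k^{\rm T}\mu_l=1(k=l)/v_k+O_K(\sqrt\delta).$$
Each $\phi_i$ is within $\delta M$ of a convex combination $\sum_lt_l\mu_l$ given by the hypothesis. Thus
$$\|\phi_i-\hat\mu_k\|^2-\|\phi_i\|^2=(1-2t_k)/v_k+O_K(\sqrt\delta).$$
The main term is at most $-1/10$ for the stated cluster of $i$, and at least $1/10$ for the others. For small $\delta$, this determines the nearest center. $\square$

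For $s\in\{-1,1\}^n$, let $y^s$ be obtained from $y$ by multiplying the last coordinate of each $y_i$ by $s_i$. We call $y$ a *configuration with $m$ switches* if every $y^s$ consists of distinct points and there are disjoint triples of indices $(a_j,b_j,x_j)$, $1\le j\le m$, with the following property. For every $s$ and $j$, the partition $\hat{\mathcal V}(y^s)$ separates $a_j$ from $b_j$. It puts $x_j$ with $b_j$ if $s_{a_j}=s_{b_j}$, and with $a_j$ otherwise.

**Lemma 3.** *If $y$ has $m$ switches, then every mirror-symmetric model has disagreement at least $m/2$ on $\{y^s:s\in\{-1,1\}^n\}$.*

**Proof.** Fix $\mathcal V$ and $s$. Obtain $s'$ by negating $s$ on each cluster of $\mathcal V$ independently with probability $1/2$. By (M), $F(\mathcal V,y^{s'})=F(\mathcal V,y^s)$.

Consider the $j$th triple. If $\mathcal V$ joins $a_j$ and $b_j$, its restriction to the triple always differs from that of $\hat{\mathcal V}(y^{s'})$. If $\mathcal V$ separates them, then $s'_{a_j}s'_{b_j}$ is a fair sign. The restriction of $\hat{\mathcal V}(y^{s'})$ then takes two different values with probability $1/2$ each, so it differs from that of $\mathcal V$ with probability at least $1/2$. The triples are disjoint, so
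$$\mathbb E_{s'}\,d\{\mathcal V,\hat{\mathcal V}(y^{s'})\}\ge m/2 .\tag{6}$$

For fixed $\mathcal V$, the sign vectors split into orbits under these reflections, and $F$ is constant on each orbit. Hence (6) gives
$$\sum_s\sum_{\mathcal V}F(\mathcal V,y^s)\big[d\{\mathcal V,\hat{\mathcal V}(y^s)\}-m/2\big]\ge0 .$$
The inner sum is nonnegative for some $s$, which proves the claim on the posterior expectation.

For the mode, choose $(\mathcal V,s)$ to maximize $F(\mathcal V,y^s)$ over both arguments. Then $\mathcal V$ is a mode for $y^{s'}$ for every $s'$ in the orbit of $s$. By (6), one of these data sets has $d\ge m/2$. $\square$

## S2 Proof of Theorems

### S2.1 Proof of Theorem 1

**1. Place the points.** Let $m=\lfloor n/(2K+3)\rfloor$. Split $n-3m$ into integers $q_1,\ldots,q_K$ that differ by at most one, so that $q_k\ge2m$. The cores are
$$Q_k=\{(9l,\ 25(k-1),\ 0):1\le l\le q_k\}.$$
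For $1\le j\le m$, the light points are
$$a_j=(18j,\ 8-\eta_1,\ 6),\qquad b_j=(18j,\ 18,\ 6),\qquad x_j=(18j+8,\ 13-\eta_2,\ 0).$$
Write $a_j'=(18j,0,0)\in Q_1$ and $b_j'=(18j,25,0)\in Q_2$. If $p>3$, insert zero coordinates before the last one.

For $\tau\in(0,1)$, dilate the configuration so that two points at squared distance $\ell$ in the above coordinates have similarity $\tau^{\ell}$. Define $\eta_1,\eta_2$ by
$$\tau^{36\eta_1}=1/2,\qquad\tau^{(2\eta_2-\eta_1)(10+\eta_1)}=2/3 .$$
Both tend to zero as $\tau\to0$. The first equation says that $A_{a_j,b_j}/A_{a_j,a_j'}=1/2$ when $s_{a_j}=s_{b_j}$. The second says that $A_{x_j,b_j}/A_{x_j,a_j}=2/3$, whatever the signs.

**2. Find the limiting random walk.** Fix $s$ and let $\tau\to0$. Then $P$ converges to a stochastic matrix $P_0$ that moves each point to its nearest neighbors in the limiting configuration:

| Point | Nearest neighbors | Squared distance | All other squared distances | Transition probabilities |
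|---|---|---|---|---|
| core point | adjacent points of its core | $81$ | $\ge85$ | uniform |
| $b_j$ | $b_j'$ | $85$ | $\ge100$ | $1$ |
| $a_j$, if $s_{a_j}\ne s_{b_j}$ | $a_j'$ | $100$ | $\ge125$ | $1$ |
| $a_j$, if $s_{a_j}=s_{b_j}$ | $a_j',\ b_j$ | $100$ | $\ge125$ | $2/3,\ 1/3$ |
| $x_j$ | $a_j,\ b_j$ | $125$ | $\ge144$ | $3/5,\ 2/5$ |

The closed classes of $P_0$ are the $K$ cores, and every light point is absorbed in $Q_1\cup Q_2$. Let $h_i$ be the probability of absorption in $Q_1$. Then
$$(h_{a_j},h_{x_j},h_{b_j})=\begin{cases}(2/3,\ 2/5,\ 0)&\text{if }s_{a_j}=s_{b_j},\\(1,\ 3/5,\ 0)&\text{otherwise.}\end{cases}$$

**3. Identify the spectral partition.** The $\nu_h$ are the eigenvalues of $I-P$. Zero has algebraic multiplicity exactly $K$ for $I-P_0$. Hence $\nu_K\to0$, while $\nu_{K+1}$ has a positive limit. In particular, $\nu_K<\epsilon\nu_{K+1}$ for small $\tau$.

By (5), $\phi_i-\sum_j(P_0)_{i,j}\phi_j=o(M)$. Since $n$ is fixed, each coordinate of $\phi$ is within $o(M)$ of the kernel of $I-P_0$. This kernel consists of the functions that are constant on each core and are extended to the light points by the absorption probabilities.

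The total degree of $Q_k$ is $\{2(q_k-1)+o(1)\}\tau^{81}$, and that of the light points is $o(\tau^{81})$. So each core has a limiting share of at least $1/(2K)$, and Lemma 2 applies for small $\tau$.

There are finitely many $s$, so one $\tau$ works for all of them. The configuration then has $m$ switches, and Lemma 3 completes the proof. $\square$

### S2.2 Proof of Theorem 2

Take $c_K\le1/(2K+3)$ and $\rho\ge100$. We use a small $\delta>0$, to be chosen in terms of $K$ only.

**1. Specify a graph.** Take $m$ triples $(a_j,b_j,x_j)$ of light points. Divide the other points into cores whose sizes $q_k$ differ by at most one. Then $q_k\ge2m$ and $q_k\ge n/(2K+3)$. Choose distinct anchors $a_j'\in Q_1$ and $b_j'\in Q_2$.

Define a weighted graph $W$. Each pair in $Q_k$ has weight $\rho/(q_k-1)$. The only other edges are
$$W_{a_j',a_j}=20,\quad W_{a_j,x_j}=3,\quad W_{x_j,b_j}=2,\quad W_{b_j,b_j'}=100,\quad W_{a_j,b_j}=1 .$$
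Let $W^s$ be the same graph, except that the last weight is $10$ if $s_{a_j}=s_{b_j}$ and $1/10$ otherwise.

Let $h$ be harmonic for $W^s$ on the light points, with value $1$ on $Q_1$ and $0$ on $Q_2$. The $j$th triple acts as three conductances in series, namely $20$, $6/5+W^s_{a_j,b_j}$ and $100$. Also $h_{x_j}=(3h_{a_j}+2h_{b_j})/5$. To two decimal places,
$$(h_{a_j},h_{x_j},h_{b_j})=\begin{cases}(0.67,\ 0.43,\ 0.07)&\text{if }s_{a_j}=s_{b_j},\\(0.94,\ 0.57,\ 0.01)&\text{otherwise.}\end{cases}$$

**2. Realize the graph by data.** Put $\eta=1/(\rho n^2)$ and $T=5\log(\rho/\eta)=10\log(n\rho)$. Let $e_i=\sqrt{\log10}$ if $i$ is some $a_j$ or $b_j$, and $e_i=0$ otherwise. Define a symmetric matrix $G$ by
$$G_{i,i}=T-e_i^2,\qquad G_{i,j}=\log(W_{i,j}/\eta)\ \text{ on edges},\qquad G_{i,j}=0\ \text{ on non-edges}.$$
Its off-diagonal entries, and the $e_i^2$, lie in $[0,T/5]$.

From each core block of $G$, subtract the constant matrix that cancels its off-diagonal entries. The subtracted matrix is positive semidefinite. The remainder has diagonal at least $3T/5$ and at most three nonzero off-diagonal entries per row, so it is diagonally dominant. Hence $G_{i,j}=z_i^{\rm T}z_j$ for some vectors $z_i$, and $\|z_i-z_j\|^2\le2T$.

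The vectors $(z_i,s_ie_i)$ all have squared norm $T$. Therefore the points $\sqrt\sigma(z_i,s_ie_i)$ have similarities proportional to $\eta\exp(G_{i,j}+s_is_je_ie_j)$. This equals $W^s_{i,j}$ on edges, and is at most $10\eta$ elsewhere.

By Johnson and Lindenstrauss (1984), any $n$ Euclidean points can be mapped into dimension $O(\xi^{-2}\log n)$ with all squared distances preserved within a factor $1\pm\xi$, for $0<\xi<1/2$. Apply this to the $z_i$ with $\xi=\delta/T$, and keep $s_ie_i$ as the last coordinate. For $p\ge C_K\log^3(n\rho)$, we obtain data sets $y^s$ of distinct points in $\mathbb R^p$. After a common rescaling, their similarities satisfy
$$e^{-\delta}W^s_{i,j}\le A_{i,j}\le e^{\delta}W^s_{i,j}\ \text{ on edges},\qquad A_{i,j}\le11\eta\ \text{ elsewhere}.$$

**3. Bound the degrees and the eigenvalues.** For small $\delta$, the light degrees lie in $[4,115]$ and the core degrees in $[\rho/2,3\rho]$. So the degree ratio is at most $\rho$.

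Consider functions $f$ equal to a constant $t_k$ on each $Q_k$ and to zero on the light points. They satisfy
$$f^{\rm T}Lf=O(m)\sum_kt_k^2,\qquad\sum_iw_if_i^2\ge\frac{(\rho/2)^\alpha\, n}{2K+3}\sum_kt_k^2 ,$$
where the non-edges contribute at most $11\eta n^2\max_kt_k^2$ to the first expression. By the min-max principle,
$$\nu_K=O_K\{m/(n\rho^\alpha)\}.\tag{7}$$

Next let $f$ have sum zero on every core. The core edges give $f^{\rm T}Lf\ge e^{-\delta}\rho\sum_{i\text{ in a core}}f_i^2$. Each light point is joined to an anchor of its own triple by at most two edges, each of weight at least $1$. Consequently $\sum_{i\text{ light}}f_i^2=O(f^{\rm T}Lf)$. It follows that
$$\sum_iw_if_i^2\le\sum_iD_if_i^2=O(f^{\rm T}Lf).$$
Such $f$ form a subspace of codimension $K$, so $\nu_{K+1}$ is bounded below by an absolute constant. With (7), a small enough $c_K$ ensures $y^s\in\mathcal Y(\rho,\epsilon)$ for all $s$.

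**4. Identify the spectral partition.** Put $\delta'=\delta+\rho^{-\alpha}$, and let $\mu_k$ be the unweighted mean of $\phi_i$ over $Q_k$. For $i\in Q_k$, row $i$ of $P$ is within $\ell_1$ distance $O(\delta')$ of the uniform distribution on $Q_k\setminus\{i\}$. By (5) and (7),
$$\frac{q_k}{q_k-1}(\phi_i-\mu_k)=\phi_i-\frac{q_k\mu_k-\phi_i}{q_k-1}=O_K(\delta'M).$$

For light $i$, row $i$ of $P$ is within $O(\delta')$ of the corresponding row for $W^s$. On each triple, $\phi$ therefore solves one of two fixed invertible $3\times3$ harmonic systems, with boundary values $\mu_1,\mu_2$, up to an error $O_K(\delta'M)$. Hence
$$\phi_i=h_i\mu_1+(1-h_i)\mu_2+O_K(\delta'M).$$

The light points have a share $O_K(\rho^{-\alpha})$ of $\sum_iw_i$, and each core point has $w_i=\rho^\alpha\{1+O(\delta')\}$. Lemma 2 thus applies when $\delta$ is small and $\rho^\alpha\ge C_K$. The configuration has $m$ switches, and Lemma 3 completes the proof. $\square$

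### S2.3 Proof of Theorem 3

We use one auxiliary fact, a spectral-gap form of the partition theorem of Oveis Gharan and Trevisan (2014). To keep the article self-contained, it is proved in Section S3, with no attempt to obtain a good constant.

**Lemma 4.** *For each $K\ge1$ there is $\kappa_K>0$ with the following property. Suppose the Laplacian of a complete graph with positive weights has at most $K$ eigenvalues below $\Lambda_0>0$. Then the vertices can be partitioned into at most $K$ sets, each inducing a Laplacian with $\lambda_{(2)}\ge\kappa_K\Lambda_0$.*

**1. Bound the disagreement of a given partition.** Let $\mu_k$ be the unweighted mean of $\phi_i$ over $V_k$. By the definition of $\gamma(\mathcal V)$ and (4),
$$S:=\sum_k\sum_{i\in V_k}\|\phi_i-\mu_k\|^2\le K\nu_K/\gamma(\mathcal V).$$

Suppose first that $w_{\max}S\le1/400$, so that Lemma 1 applies. If $i\in V_k$ is assigned to $\hat\mu_l$ with $l\ne k$, then $\|\phi_i-\hat\mu_l\|\le\|\phi_i-\hat\mu_k\|$. The triangle inequality gives $\|\phi_i-\mu_k\|\ge\frac38\|\mu_k-\mu_l\|$. Since $v_k^{-1}+v_l^{-1}\ge4/(nw_{\max})$, this point contributes at least $1/(2nw_{\max})$ to $S$. Hence $d(\mathcal V,\hat{\mathcal V})\le2nw_{\max}S$.

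If instead $w_{\max}S>1/400$, we use $d\le n$. In both cases,
$$d(\mathcal V,\hat{\mathcal V})\le400K\,n\,w_{\max}\nu_K/\gamma(\mathcal V).\tag{8}$$

**2. Bound the largest connectivity.** The min-max principle gives $w_{\min}\nu_h\le\lambda_{(h)}(L)\le w_{\max}\nu_h$. Apply Lemma 4 with $\Lambda_0=\lambda_{(K+1)}(L)$.

Suppose it produces fewer than $K$ sets. Deleting edges cannot increase an eigenvalue, so $\lambda_{(K)}(L)\ge\kappa_K\lambda_{(K+1)}(L)$. Then $\rho^\alpha\epsilon\ge\kappa_K$, and the theorem follows from $d\le n$.

Otherwise, $\gamma^*:=\max_{\mathcal V}\gamma(\mathcal V)\ge\kappa_Kw_{\min}\nu_{K+1}$, and (8) becomes
$$d(\mathcal V,\hat{\mathcal V})\le\frac{400K}{\kappa_K}\,n\rho^\alpha\epsilon\ \frac{\gamma^*}{\gamma(\mathcal V)} .$$
This proves the bound for every mode.

**3. Average over the posterior.** There are at most $K^n$ partitions. By (3),
$$\mathbb E\big[\{\gamma^*/\gamma(\mathcal V)\}^n\mid y\big]\le\frac{K^n(\gamma^*)^n}{\sum_{\mathcal V}\gamma(\mathcal V)^n}\le K^n .$$
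Jensen's inequality gives $\mathbb E\{\gamma^*/\gamma(\mathcal V)\mid y\}\le K$, which completes the proof. $\square$

### S2.4 Proof of Proposition 1

Let $n=2q$ and $t=8(\log n)/n<1$. Take two groups of size $q$, with weight $1$ within groups and $t$ between groups. A matrix whose off-diagonal entries are $\sigma$ times the logarithms of these weights is a Gram matrix when its constant diagonal is large. So, up to a common factor, the weights are the similarities of points of equal norm in $\mathbb R^n$.

All degrees equal $D_0=q-1+qt\le n-1$. The nonzero eigenvalues of $L$ are $tn$, once, and $q(1+t)$. Thus $\nu_2/\nu_3\le2t$, and $\hat{\mathcal V}$ consists of the two groups.

The root densities are equal, so the posterior weight of $\mathcal V$ is $|V_1||V_2|\tau_1\tau_2$. Here $\tau_k$ is the weighted number of spanning trees of $V_k$, and is at most the product of the within-cluster degrees of all points but one. If both clusters have at least $n/4$ points, the total weight $C$ between them is at least $3tn^2/16$. By the inequality of arithmetic and geometric means, the weight of $\mathcal V$ is then at most
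$$\frac{n^2}4\Big(\frac{nD_0-2C}{n-2}\Big)^{n-2}\le\frac{n^2}4D_0^{n-2}e^{2-3tn/8}\le\frac2nD_0^{n-2}.$$

Now split off a single point. The remaining graph has one eigenvalue $t(n-1)$ and $n-3$ eigenvalues that are at least $D_0$. By the matrix-tree theorem, this partition has weight at least $tD_0^{n-2}$, which is larger. Every mode therefore has a cluster of fewer than $n/4$ points, and so has $d>n/4$. $\square$

## S3 Proof of Lemma 4

Notation in this section is local. We write $E(f)=f^{\rm T}Lf$ and $\delta=2^{-16}$. The use of a minimum cut to extend given cores follows Oveis Gharan and Trevisan (2014). Step 1 uses the dyadic truncation of Maz'ya (2011), and Step 3 uses a discrete form of the logarithmic estimate of Moser (1961).

We show that some $\zeta_K\in(0,1)$ has the following property:

> Either $\lambda_{(2)}(L)\ge\zeta_K\Lambda_0$, or deleting the edges across some nontrivial cut leaves at most $K$ eigenvalues below $\zeta_K\Lambda_0$.

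The lemma follows by induction, with $\kappa_1=1$ and $\kappa_K=\zeta_K\kappa_{K-1}$. In the first case we keep a single set. In the second, the two sides have $K_1,K_2\ge1$ eigenvalues below $\zeta_K\Lambda_0$, with $K_1+K_2\le K$, and we partition each side.

**1. Choose a scale.** For $\psi$ with values in $[0,1]$, let $n(\psi)=|\{\psi=1\}|$. Let $\Phi(N)$ be the minimum of $E(\psi)/n(\psi)$ over such $\psi$ with $n(\psi)\ge1$ and $|\operatorname{supp}\psi|\le N$. Set $\Phi(N)=\infty$ for $N<1$. For nonzero $f$,
$$E(f)\ge\Phi(N)\|f\|^2/16\qquad\text{if }|\operatorname{supp}f|\le N.\tag{9}$$
To see this, put $\psi_l=\min\{(2^{-l}|f|-1)_+,1\}$ for $l\in\mathbb Z$. Then $\sum_l4^lE(\psi_l)\le E(f)$ and $\sum_l4^ln(\psi_l)\ge\|f\|^2/16$.

The positive or the negative part of a second eigenvector has support at most $n/2$ and Rayleigh quotient at most $\lambda_{(2)}(L)$. So (9) gives $\Phi(n/2)\le16\lambda_{(2)}(L)$.

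Put $N_1=n/2$. While $N_j\ge1$, let $\psi^{(j)}$ attain $\Phi(N_j)$, and put $N_{j+1}=n(\psi^{(j)})/16$. For $j<l$,
$$\langle\psi^{(j)},\psi^{(l)}\rangle\le\sqrt{N_l}\,\|\psi^{(l)}\|\le4^{j-l}\|\psi^{(j)}\|\|\psi^{(l)}\| .$$
The normalized functions thus have Gram matrix at least $I/3$. If $K+1$ of them exist, the min-max principle gives $\Lambda_0\le3(K+1)\Phi(N_{K+1})$.

Define
$$t_j=\frac{2^{72(j-K-1)}\Lambda_0}{3(K+1)},\qquad\zeta_K=\frac{t_1}{80000\,\Lambda_0}.$$
We may assume $\lambda_{(2)}(L)<\zeta_K\Lambda_0$, so that $\Phi(N_1)<t_1$. By the preceding paragraph, some $j\le K$ has $\Phi(N_j)<t_j$ and $\Phi(N_{j+1})\ge t_{j+1}$. Set $N=N_{j+1}$, $\Lambda=t_{j+1}/16\le\Lambda_0$ and $\psi=\psi^{(j)}$. By (9),
$$E(f)\ge\Lambda\|f\|^2\qquad\text{if }|\operatorname{supp}f|\le N.\tag{10}$$

We have $n(\psi)=16N$ and $0<E(\psi)\le2^{-64}\Lambda N$. Comparing $\psi$ with $\min(2\psi,1)$ in the definition of $\Phi(N_j)$ shows that $|\{\psi\ge1/2\}|\le64N$. Divide $[1/2,1]$ into $2^{22}$ equal intervals. The interior of one of them contains $\psi_i$ for at most $\delta N$ indices $i$. Clip $\psi$ to this interval and map it affinely onto $[-1,1]$, with slope $2^{24}$. The resulting function $g$ satisfies
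$$|\{g=1\}|\ge N,\quad|\{g=-1\}|\ge N,\quad|\{|g|<1\}|\le\delta N,\quad E(g)\le\delta\Lambda N.\tag{11}$$

**2. Construct two cores.** Let $\beta=\Lambda/288$ and $\Gamma=\beta(L+\beta I)^{-1}$. This is a symmetric stochastic matrix, and $L\Gamma z=\beta(z-\Gamma z)$. Diagonalizing $L$ gives
$$E(\Gamma z)\le\min\Big\{E(z),\frac{\beta\|z\|^2}4\Big\},\qquad\|z-\Gamma z\|^2\le\frac{E(z)}{4\beta},\qquad\|z\|^2-\|\Gamma z\|^2\le\frac{2E(z)}\beta .$$
Put $h=\Gamma g$ and $v=1-|h|\ge0$. By (11), $E(v)\le\delta\Lambda N$ and $\sum_iv_i\le\sum_i(1-h_i^2)\le577\delta N\le N/8$.

Consider the compact convex set of $z\ge0$ with $\sum_iz_i\le N/8$ and $\|z\|\le\sqrt N/8$. For such $z$, put $u=v+\Gamma z$ and $\tilde z=(16u-4)_+$. Since $\sum_iu_i\le N/4$, the support of $\tilde z$ has at most $N$ points. By (10),
$$\|\tilde z\|\le16\sqrt{E(u)/\Lambda}\le16\sqrt{\delta N}+8\|z\|/\sqrt{288}\le\sqrt N/8 .$$
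Then also $\sum_i\tilde z_i\le N/8$. By Brouwer's theorem, we may fix $z$ with $z=(16u-4)_+$.

Define
$$u^\pm=1\mp h+\Gamma z,\qquad C_\pm=\{u^\pm<1\},\qquad\chi_\pm=(1-u^\pm)_+,\qquad J=\{u<1/2\}.$$
We have $u=\min(u^+,u^-)$ and $u^++u^-\ge2$. So $C_+$ and $C_-$ are disjoint, with union $\{u<1\}$.

Both are nonempty. Indeed, among the points with $g=1$, at most $N/4$ have $u\ge1$, and at most $\|g-h\|^2\le72\delta N$ have $h\le0$. The remaining ones belong to $C_+$. The same argument applies to $C_-$.

Since $\Gamma z\le u$, we have pointwise
$$Lu^\pm\ge\beta(z-u-2)\ge\beta(1+u)(1-3\cdot1_J).\tag{12}$$
The last step uses $15u-6\ge1+u$ for $u\ge1/2$, and $z\ge0$ on $J$. In particular, $L\chi_\pm\le-Lu^\pm\le3\beta$ on $C_\pm$.

**3. Cut between the cores.** Let $A'$ be $A$ with the edges between $C_+$ and $C_-$ deleted. At each $i$, choose a sign with $u_i=u_i^\pm$. Then
$$\sum_jA'_{i,j}(u_i-u_j)\ge\sum_jA'_{i,j}(u_i^\pm-u_j^\pm)\ge(Lu^\pm)_i ,$$
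because a deleted edge has $u_j^\pm>1>u_i^\pm$.

Put $\xi_{i,j}=(u_i-u_j)/(2+u_i+u_j)\in(-1,1)$, which is antisymmetric. It satisfies
$$\frac{u_i-u_j}{1+u_i}=\frac{2\xi_{i,j}}{1+\xi_{i,j}}\le2\xi_{i,j}-\xi_{i,j}^2 .$$
Together with (12), this gives
$$2\sum_jA'_{i,j}\xi_{i,j}\ge\omega_i-3\beta\,1_J(i),\qquad\omega_i:=\beta+\sum_jA'_{i,j}\xi_{i,j}^2 .\tag{13}$$

Give each edge the capacity $A'_{i,j}|\xi_{i,j}|$, and let $c(\cdot,\cdot)$ be the total capacity between two disjoint sets. Choose $S$ to minimize $c(S,S^c)$ subject to $C_+\subset S$ and $C_-\subset S^c$.

Let $U\subset S$, and write $U_0=U\setminus C_+$ and $U_1=U\cap C_+$. Minimality gives $c(U_0,S^c)\le c(U_0,S\setminus U_0)$. The set $U_0$ misses $J$, so summing (13) over it gives
$$\omega(U_0)\le2c(U_0,U_0^c)\le4c(U_0,S\setminus U)+4c(U_0,U_1).$$
Every edge of $A'$ from $i\in C_+$ to $j\notin C_+$ has $\xi_{i,j}<0$. Summing (13) over $U_1$ therefore gives
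$$\omega(U_1)\le2c(U_1,C_+\setminus U_1)-2c(U_0,U_1)+3\beta|U\cap J| .$$
Adding twice the second inequality to the first, we obtain
$$\omega(U)\le4c(U,S\setminus U)+6\beta|U\cap J| .\tag{14}$$
The same holds with $S^c$ in place of $S$.

**4. Bound the remaining eigenvalues.** Let $E_0$ be the quadratic form after the edges between $S$ and $S^c$ are deleted. For a function $f$, put $Q=\sum_if_i^2\sum_jA'_{i,j}\xi_{i,j}^2$. Integrate (14) over the level sets of $f^2$ on each side, and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}\beta\|f\|^2+Q&\le4\sum_{\text{uncut }\{i,j\}}A'_{i,j}|\xi_{i,j}|\,|f_i^2-f_j^2|+6\beta\sum_{i\in J}f_i^2\\&\le4\sqrt{2QE_0(f)}+6\beta\sum_{i\in J}f_i^2 .\end{aligned}$$
We have $4\sqrt{2QE_0(f)}\le Q+8E_0(f)$. Also $\chi=\chi_++\chi_-$ exceeds $1/2$ on $J$. Hence
$$\beta\|f\|^2\le8E_0(f)+24\beta\|\chi f\|^2 .\tag{15}$$

For any function $\varphi$, expanding the squares gives
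$$E(\varphi f)=\sum_if_i^2\varphi_i(L\varphi)_i+\sum_{i<j}A_{i,j}\varphi_i\varphi_j(f_i-f_j)^2 .$$
Apply this to $\chi_+$ and $\chi_-$. They take values in $[0,1]$, are supported in $S$ and $S^c$ respectively, and satisfy $L\chi_\pm\le3\beta$ on their supports. Therefore
$$E(\chi f)\le2E(\chi_+f)+2E(\chi_-f)\le6\beta\|f\|^2+2E_0(f).$$

Finally, require $\chi f$ to be orthogonal to the eigenvectors of $L$ with eigenvalue below $\Lambda$. This imposes at most $K$ linear conditions on $f$, and gives $\Lambda\|\chi f\|^2\le E(\chi f)$. Since $24\beta/\Lambda=1/12$, inequality (15) becomes $\beta\|f\|^2/2\le(49/6)E_0(f)$. Thus
$$E_0(f)\ge\frac{\Lambda}{5000}\|f\|^2\ge\zeta_K\Lambda_0\|f\|^2$$
on a subspace of codimension at most $K$. The cut graph has at most $K$ eigenvalues below $\zeta_K\Lambda_0$, as required. $\square$
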